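\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\p{\partial}
\def\dd{\,\mathrm{d}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\Var{\mathop{\rm Var}}
\def\Risk{\mathrm{Risk}}
\def\Gain{\mathrm{Gain}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cW{\mathcal{W}}
\def\Ub{\boldsymbol{U}}
\def\eps{\varepsilon}
\def\Vt{\widetilde V}
\def\Ct{\widetilde C}
\def\ct{\tilde c}
\def\lt{\tilde\ell}

\begin{document}

\begin{frontmatter}

\title{Half-weight proxies for the latent variable in high-dimensional 1-factor copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a factor copula model, each observed variable is paired with a proxy for the latent variable in order to learn the copula that links them. We ask whether such a pair has the right copula. The setting is the 1-factor model with $D$ observed variables, known margins and smooth, positively dependent linking copulas. Errors are measured with the latent coordinate bounded away from 0 and 1. For the conditional expectation proxy, the copula error has order $1/D$. This is the price of efficiency: a root-$D$ accurate proxy whose average error over the $D$ copulas is $o(1/D)$ has asymptotically twice the minimum weighted mean squared error. The conflict disappears if each observed variable gets its own proxy, in which its copula density is replaced by the square root. These half-weight proxies are asymptotically efficient and have copula error $O(D^{-2}\log D)$. When the linking copulas are only known to lie in a given smoothness class, a two-stage estimator that uses a pilot sample is asymptotically equivalent to the empirical copula with the latent variable observed, for sample sizes $N\le D^{4-\kappa}$, $\kappa>0$. With the usual proxy, the same equivalence requires $N=o(D^2)$.
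\end{abstract}

\begin{keyword}
bias correction \sep empirical copula \sep factor scores \sep incidental parameters \sep proxy variables
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

Factor copula models \cite{KJ13} describe the dependence of many observed variables through bivariate copulas that link each of them to a latent variable. The linking copulas cannot be inspected directly. When the number $D$ of observed variables is large, Krupskii and Joe \cite{KJ22} replace the latent variable by a proxy based on an unweighted average. Fan and Joe \cite{FJ} add a second stage, in which the proxy is the conditional expectation of the latent variable given the observed ones. They show that its error is $O_p(D^{-1/2})$ in the 1-factor model. The pairs (observed variable, proxy) are then treated as a sample from the linking copula, to select a family and to estimate its parameters.

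In this paper we ask how close the copula of such a pair is to the linking copula, and whether a more accurate proxy brings it closer. Table 4 of \cite{FJ} suggests that it may not. At $D=20$, the second stage reduces the error of the proxy from 0.041 to 0.032, but it increases the error of the parameter estimates from 0.680 to 0.750. In the same table, $D$ times the distance between the second-stage and the maximum likelihood estimates is 11.6, 11.3, 11.0 and 11.0 for $D=20,40,60,80$.

We answer the question for the 1-factor model with known margins and smooth, positively dependent linking copulas, with the latent coordinate kept away from 0 and 1. There are three findings.

(a) A single root-$D$ accurate proxy cannot both be efficient and reproduce the $D$ linking copulas with average error $o(1/D)$. If it reproduces them, its weighted mean squared error is asymptotically twice the minimum.

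(b) A separate proxy for each variable can do both. Raise the copula density of variable $j$ to a power $w\in[0,1]$ in the conditional expectation. The leading error in the $j$th copula is then $1/2-w$ times an explicit function of order $1/D$. Thus $w=1/2$ removes it, whatever the copula family, and what remains is $O(D^{-2}\log D)$.

(c) The correction survives estimation of the linking copulas from a pilot sample, within a known class that need not be parametric. For sample sizes $N\le D^{4-\kappa}$, $\kappa>0$, the resulting empirical copula is within $o_p(N^{-1/2})$ of the one that uses the latent variable itself.

The results for proxies in \cite{KJ22,FJ} concern consistency and rates, without an expansion of the bias. For kernel estimates of the linking densities, Ghanbari et al.\ \cite{GKTW} allow unknown margins and bound the effect of the proxy by $O_p\{N^{-1/2}+(\log N/D)^{1/2}\}$. That bound is of order $N^{-1/2}$ only when $D$ is at least of order $N\log N$. For the copula itself, (c) needs $D$ to be only slightly larger than $N^{1/4}$.

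Several ideas used here come from other areas. In test theory, it is classical that including an item in a score inflates the correlation of the two \cite{Cureton}. Plug-in bias in parametric models can be removed analytically, by the jackknife or by simulation \cite{HN,Liu}. Jochmans and Weidner \cite{JW} correct the univariate distribution of noisy estimates.

The closest relative of (b) is the half-denoising of Hyv\"arinen \cite{Hyv}, analysed in \cite{BB,Liang}; see also \cite{Louis}. For additive noise independent of the signal, half of the Bayes correction reproduces the law of the signal to second order. Here the noise is an estimation error whose bias and variance depend on the latent variable. We show that ranks cancel the extra terms, and that they also damp the error from estimated linking copulas by a factor $1/D$.

As for (a), it is well known that a draw from the posterior has the correct joint law with the data \cite{Mislevy} and doubles the mean squared error \cite{Guttman,BM}. What is new is that the doubling is already forced by approximate matching of the bivariate margins.

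Section \ref{sec-model} gives the model and the assumptions. Section \ref{sec-proxies} defines the proxies and works out the Gaussian case. Section \ref{sec-known} has the results for known linking copulas, and Section \ref{sec-est} has those for estimated ones. Section \ref{sec-seq} treats the sequential estimator, and Section \ref{sec-disc} lists limitations and open problems. Proofs are in the Appendices.

\section{The 1-factor copula model}\label{sec-model}

The latent variable $V$ and the observed variables $\Ub=(U_1,\ldots,U_D)$ are $U(0,1)$. Given $V=v$, the $U_k$ are independent with densities $c_k(\cdot,v)$, where $c_k$ is the density of the linking copula $C_k$. Conditional probability and expectation given $V=v$ are written $\P_v$ and $\E_v$. Let $\ell_k=\log c_k$, with primes for derivatives in $v$. The Fisher information for the latent variable is
$$I_D(v)=\sum_{k=1}^D \E_v\{\ell_k'(U_k,v)^2\}.$$
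For $0<a<1/2$, distances between copulas are measured by
$$\|f\|_a=\sup\{|f(u,v)|: 0\le u\le1,\ a\le v\le 1-a\}.$$

The linking copulas may differ from each other and may change with $D$. Throughout, they belong to a fixed class $\cC$ with the following properties.

\begin{assumption}\label{ass}
Each copula in $\cC$ has a positive, infinitely differentiable density $c$ on $(0,1)^2$. The following bounds hold uniformly over $\cC$.
\begin{enumerate}
\item[(a)] The function $v(1-v)c(u,v)$ is bounded. The function $\log c$ and each of its partial derivatives are bounded on compact subsets of $(0,1)^2$.
\item[(b)] For each $r\ge1$ and each compact $K\subset(0,1)$, the function $u(1-u)\,\p_u\p_v^r\log c(u,v)$ is bounded on $(0,1)\times K$.
\item[(c)] On each compact $K\subset(0,1)$, the derivative of $m(v)=\int_0^1 u\,c(u,v)\dd u$ has a positive lower bound.
\end{enumerate}
\end{assumption}

\begin{remark}
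The class may contain positively dependent Gaussian, $t$, Frank, Clayton and Gumbel copulas and their survival versions. The parameters should lie in compact sets that exclude the boundary cases, with finitely many values for the degrees of freedom; see Appendix \ref{app-fam}. The class may also be nonparametric. An example is the set of all copulas whose log-density has its derivatives of order $r$ bounded by given constants $B_r$, $r\ge0$, and satisfies $\p_u\p_v\log c\ge b>0$.
\end{remark}

\section{Proxies for the latent variable}\label{sec-proxies}

\subsection{Weighted conditional expectations}

For $j\in\{1,\ldots,D\}$ and $w\in[0,1]$, define
\begin{equation}\label{eq-proxy}
\Vt_{j,w}=\frac{\int_0^1 x\,c_j(U_j,x)^w\prod_{k\ne j}c_k(U_k,x)\dd x}{\int_0^1 c_j(U_j,x)^w\prod_{k\ne j}c_k(U_k,x)\dd x}.
\end{equation}
For $w=1$ this is the proxy $\E(V|\Ub)$ of \cite{FJ}, which does not depend on $j$. For $w=0$, variable $j$ is left out. We call $\Vt_{j,1/2}$ the \emph{half-weight proxy}. Its integrands are those of $\E(V|\Ub)$ divided by $c_j^{1/2}$. With common quadrature nodes, all $D$ half-weight proxies therefore cost the same order of work as the single usual proxy.

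Let $F$ be the cdf of $\Vt_{j,w}$. The population rank of the proxy is $R_{j,w}=F(\Vt_{j,w})$, randomized uniformly over any jump of $F$, so that $R_{j,w}$ is $U(0,1)$. The joint cdf of $(U_j,R_{j,w})$ is denoted by $C_{j,w}$. It is the copula that one sees in a rank plot of $U_j$ against the proxy.

\subsection{Gaussian 1-factor model}

Suppose that $C_k$ is Gaussian with correlation $\alpha_k\in(0,1)$. Put $q_k=\alpha_k^2/(1-\alpha_k^2)$ and $q=\sum_{k\ne j}q_k$. Appendix \ref{app-gauss} shows that $C_{j,w}$ is Gaussian, with a positive correlation $\alpha_{j,w}$ given by
\begin{equation}\label{eq-gauss}
\frac{\alpha_{j,w}^2}{\alpha_j^2}=1+\frac{(2w-1)q+w^2(1+q_j)}{(q+wq_j)^2+q+w^2q_j}.
\end{equation}
If the $\alpha_k$ stay away from 0 and 1, the error has exact order $D^{-1}$ for $w\ne1/2$ and exact order $D^{-2}$ for $w=1/2$. For $D=20$ and all $\alpha_k=2^{-1/2}\approx0.7071$, the values of $\alpha_{j,w}$ at $w=0,\,1/2,\,1$ are 0.6892, 0.7075 and 0.7246.

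\section{Copula error and accuracy of proxies: model known}\label{sec-known}

By a \emph{uniform proxy} we mean a $U(0,1)$ variable $R$ that is a function of $\Ub$ and possibly of an independent random number. A sequence of uniform proxies is \emph{root-$D$ accurate} if, for every compact $K\subset(0,1)$,
\begin{equation}\label{eq-acc}
\E\bigl[(R-V)^4\,\mathbf 1\{\text{the segment between $R$ and $V$ meets $K$}\}\bigr]=O(D^{-2}).
\end{equation}
Fix $a\in(0,1/2)$ and a smooth probability density $\omega$ with support in $[a,1-a]$. The weighted mean squared error of $R$ is
$$\Risk(R)=\E\{\omega(V)I_D(V)(R-V)^2\}.$$

\subsection{One proxy for each observed variable}

\begin{theorem}[Copula of an observed variable and its proxy]\label{thm-known}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] There is a constant $B$, depending only on $\cC$ and $a$, such that for all $D\ge2$, all $j$ and all $w\in[0,1]$,
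$$\Bigl\|C_{j,w}-C_j-\Bigl(\frac12-w\Bigr)\frac{\p_v^2C_j}{I_D}\Bigr\|_a\le B\,\frac{\log D}{D^2}.$$
\item[(b)] Uniformly in $j$ and $w$, the proxies $R_{j,w}$ are root-$D$ accurate and $\Risk(R_{j,w})\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-order}
The function $\p_v^2C_j/I_D$ has norm of exact order $1/D$, because $I_D$ has order $D$ and $-\int_0^1\p_v^2C_j(u,v)\dd u$ is the derivative in Assumption \ref{ass}(c). If $U_j$ is stochastically increasing in $V$, then $\p_v^2C_j\le0$. To first order, the usual proxy then overstates concordance at every point, and leaving the variable out understates it by the same amount. By \eqref{eq-gauss}, the bound in (a) is sharp up to the logarithm.
\end{remark}

\subsection{One proxy for all observed variables}

For a uniform proxy $R$, let $C_j^R$ be the joint cdf of $(U_j,R)$, and let
$$\Gain(R)=\sum_{j=1}^D\E\int_V^R\omega(x)\,\ell_j'(U_j,x)\dd x.$$
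Without the factor $\omega$, this would be the expected increase in the complete log-likelihood when $V$ is replaced by $R$. It is zero if $C_j^R=C_j$ for all $j$.

\begin{theorem}[Trade-off for a common proxy]\label{thm-trade}
Let Assumption \ref{ass} hold, and let $R$ be a root-$D$ accurate sequence of uniform proxies.
\begin{enumerate}
\item[(a)] $\Risk(R)\ge1-O(D^{-1/2})$, and
$$\Gain(R)+\tfrac12\Risk(R)=1+O(D^{-1/2}).$$
\item[(b)] If $D^{-1}\sum_{j=1}^D\|C_j^R-C_j\|_a=o(1/D)$, then $\Risk(R)\to2$.
\item[(c)] A draw from the conditional law of $V$ given $\Ub$ is a root-$D$ accurate uniform proxy with $C_j^R=C_j$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) shows that the proxies of Theorem \ref{thm-known} are asymptotically efficient. It also shows that every reduction in risk makes the linking copulas appear to fit better than they should. By (b), any root-$D$ accurate common proxy with $\limsup\Risk(R)<2$ has average copula error at least of order $1/D$. The half-weight proxies avoid this because $R_{j,1/2}$ is paired only with $U_j$.
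\end{remark}

\section{Copula error with estimated linking copulas}\label{sec-est}

Now let the proxy be computed from working copulas $\Ct_1,\ldots,\Ct_D\in\cC$, which are regarded as fixed. So that no accuracy is required of them near $v=0$ and $v=1$, the integrals are restricted to a window around an unweighted average proxy. Put
$$\bar U=\frac1D\sum_{k=1}^DU_k,\qquad \tilde m(x)=\frac1D\sum_{k=1}^D\int_0^1u\,\ct_k(u,x)\dd u,$$
and let $\bar V$ be the length of the interval $\{x\in(0,1):\tilde m(x)\le\bar U\}$. For a fixed $\eta>0$, the window is $\cW=[\bar V-\eta,\bar V+\eta]\cap(0,1)$.

In this section and the next, $\Vt_{j,w}$ is defined by \eqref{eq-proxy} with $\ct_k$ in place of $c_k$ and with both integrals taken over $\cW$. The rank $R_{j,w}$ and the copula $C_{j,w}$ are defined as before, under the true model. The error of the working copulas is
$$\eps=\max_{k}\|\Ct_k-C_k\|_{\eta/6}.$$

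\begin{theorem}[Copula error with working linking copulas]\label{thm-work}
Let Assumption \ref{ass} hold. There is $\eta_0(a)>0$, depending only on $\cC$ and $a$, with the following property. For each $\eta\in(0,\eta_0(a)]$ and $\delta\in(0,1)$, there are $\eps_0>0$ and $B$ such that
$$\Bigl\|C_{j,w}-C_j-\Bigl(\frac12-w\Bigr)\frac{\p_v^2C_j}{I_D}\Bigr\|_a\le B\Bigl(\frac{\log D}{D^2}+\frac{\eps^{1-\delta}}{D}\Bigr)$$
for all $D\ge2$, all $j$ and all $w\in[0,1]$, whenever $\eps\le\eps_0$.
\end{theorem}

\begin{remark}
The error of the working copulas is divided by $D$. Hence a first stage with error of order $1/D$ is enough for a second stage with error of order $D^{-2+\delta}$. The unweighted average provides such a first stage.
\end{remark}

\section{Sequential estimation of the linking copulas}\label{sec-seq}

Suppose that the class $\cC$ is known but the linking copulas are not. There are two independent random samples of $\Ub$, a pilot sample of size $n$ and a main sample of size $N$. The empirical copula of a bivariate sample is its empirical cdf evaluated at the two empirical quantile functions, with ties broken at random. Fix $\eta\le\eta_0(a/2)$.

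\begin{itemize}
\item Stage 1: For each $k$, compute the empirical copula of $(U_k,\bar U)$ in the pilot sample. Choose $\Ct_k\in\cC$ whose $\|\cdot\|_{\eta/6}$ distance to it is within $1/n$ of the infimum over $\cC$. The choice can be made measurably from a countable dense subset. For parametric families, this is a minimum distance fit.
\item Stage 2: With these working copulas, compute $\Vt_{j,w}$ for each observation in the main sample. Let $\widehat C_{j,w}$ be the empirical copula of $(U_j,\Vt_{j,w})$.
\end{itemize}

The benchmark is the empirical copula $\widehat C_j^{\,\circ}$ of $(U_j,V)$ in the main sample. It could be computed only if the latent variable were observed.

\begin{theorem}[Equivalence with an observed latent variable]\label{thm-seq}
Let Assumption \ref{ass} hold. Suppose that $N,D\to\infty$ with $N\le D^{4-\kappa}$ for some $\kappa>0$, and that $n\ge N/D$ and $n/\log D\to\infty$. Then, for fixed $w\in[0,1]$ and any sequence of indices $j$,
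$$\Bigl\|\widehat C_{j,w}-\widehat C_j^{\,\circ}-\Bigl(\frac12-w\Bigr)\frac{\p_v^2C_j}{I_D}\Bigr\|_a=o_p(N^{-1/2}).$$
In particular, $\|\widehat C_{j,1/2}-\widehat C_j^{\,\circ}\|_a=o_p(N^{-1/2})$. For $w\ne1/2$, the relation $\|\widehat C_{j,w}-\widehat C_j^{\,\circ}\|_a=o_p(N^{-1/2})$ holds if and only if $N=o(D^2)$.
\end{theorem}

\begin{remark}
If $N/\log D\to\infty$, the pilot sample can be a vanishing fraction of the data. In the oblique factor copula model, each group follows a 1-factor model, and the proxy of \cite{FJ} uses only the variables of that group. Theorems \ref{thm-known}--\ref{thm-seq} therefore apply to its linking copulas, with the group size in place of $D$.
\end{remark}

\section{Discussion and further research}\label{sec-disc}

Estimating the latent variable and estimating the linking copulas place conflicting demands on a common proxy. The conflict is removed by giving each observed variable half weight in its own proxy and then passing to ranks. The results are asymptotic, and their only finite-$D$ illustration is \eqref{eq-gauss}; no simulation study is reported. The following problems are left open.

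(a) Outside the Gaussian case, the latent coordinate is kept away from 0 and 1. The theorems therefore do not cover tail dependence coefficients, or the untrimmed likelihood used in \cite{FJ}.

(b) The univariate margins are taken as known, as in the proofs of \cite{FJ}. With estimated margins, the limit in Theorem \ref{thm-seq} needs a separate analysis.

(c) The bi-factor model is not covered. There the variance of the global proxy depends on the group latent variables too, so coordinatewise ranks need not cancel the extra terms of order $1/D$.

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{0}
\section*{Appendices}

\section{Derivations for the examples}

\subsection{Proof of \eqref{eq-gauss}}\label{app-gauss}

Let $Z_k=\Phi^{-1}(U_k)$ and $W=\Phi^{-1}(V)$. Under the weight in \eqref{eq-proxy}, $\Phi^{-1}(x)$ is normal with a nonrandom variance. Its mean is a fixed positive multiple of
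$$S=\sum_{k\ne j}\frac{\alpha_kZ_k}{1-\alpha_k^2}+w\,\frac{\alpha_jZ_j}{1-\alpha_j^2}.$$
Hence $\Vt_{j,w}$ is a strictly increasing function of $S$. Now $S$ is the sum of $(q+wq_j)W$ and an independent normal variable with variance $q+w^2q_j$. Its covariance with $Z_j$ is $\alpha_j(q+wq_j+w)$. This gives \eqref{eq-gauss}.

\subsection{Assumption \ref{ass} for the parametric families}\label{app-fam}

The assumption is invariant under $(u,v)\mapsto(1-u,1-v)$. Smoothness on the open square is clear. The Frank log-density is smooth on the closed square, so (a) and (b) hold for it.

For the other families, the part of $\log c$ that involves both arguments is as follows. Here $x$ is the stated function of $u$, and $y$ is the same function of $v$.
\begin{itemize}
\item Gaussian: $\rho xy/(1-\rho^2)$, with $x=\Phi^{-1}(u)$.
\item $t_\nu$: $-\frac{\nu+2}{2}\log\{\nu(1-\rho^2)+x^2-2\rho xy+y^2\}$, with $x$ the $t_\nu$ quantile.
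\item Clayton: $-(2+1/\theta)\log(x+y-1)$, with $x=u^{-\theta}$.
\item Gumbel: $-s^{1/\theta}+(1/\theta-2)\log s+\log(s^{1/\theta}+\theta-1)$, with $s=x+y$ and $x=(-\log u)^\theta$.
\end{itemize}
In the Gaussian case, $u(1-u)\,\mathrm dx/\mathrm du$ is bounded. In the other cases it is $O(1+|x|)$, while the derivatives $\p_x\p_y^r$, $r\ge1$, of the listed expressions are $O\{1/(1+|x|)\}$ for $v\in K$. This proves (b).

For (a), the Gaussian density is $O\{1/\phi(y)\}$. For the $t$ copula, the conditional density of $y$ given $x$ is $O\{1/(1+|y|)\}$, and $1+|y|$ times the $t_\nu$ density has the order of $v(1-v)$. The inequality $C(u,v)\le u$ bounds the Clayton density by $(1+\theta)/v$ and the Gumbel density by $\{1+(\theta-1)/(1-v)\}/v$.

For (c), we have $m'=-\int_0^1\p_v^2C\dd u$, and $\p_v^2C<0$ for all the families except the $t$. For the $t$ copula, $m(v)$ is the conditional probability that $x$ exceeds an independent $t_\nu$ variable. Writing both variables as normal scale mixtures gives
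$$m(v)=\E\,\Phi\bigl[\rho y\{S_1+S_2(\nu+y^2)\}^{-1/2}\bigr],$$
with positive random $S_1,S_2$ whose law does not depend on $y$. The argument of $\Phi$ has a positive derivative in $y$. Uniformity over compact parameter sets follows by continuity.

\section{Main proofs}

The letters $B$ and $b$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $D$, $j$, $w$ or the choice of copulas in $\cC$. We may take $D$ large, since for bounded $D$ the inequalities to be proved hold after enlarging $B$. Write
$$M(u)=1-\log\{u(1-u)\},\qquad \zeta=(\log D/D)^{1/2},\qquad \eps_*=\eps^{1-\delta}.$$

\subsection{Preliminary bounds}

For $v$ in a compact subset of $(0,1)$, Assumption \ref{ass}(a,b) gives
\begin{equation}\label{eq-env}
|\ell^{(r)}(u,v)|\le BM(u)\quad(r\ge1),\qquad |\p_v^rc(u,v)|\le BM(u)^r\quad(r\ge0),\qquad \P_v\{M(U_k)>y\}\le Be^{-y}.
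\end{equation}
So we may differentiate under integrals in $u$, and all derivatives $\p_v^rC$ are bounded. Consider an average over $k$ of terms bounded by $BM(U_k)$. By Bernstein's inequality, it is within $B\zeta$ of its mean with $\P_v$-probability $1-O(D^{-3})$, and a deviation of fixed size has probability $O(e^{-bD})$.

Next,
$$m'(v)=\int_0^1\{u-m(v)\}\{\ell'(u,v)-\ell'(\tfrac12,v)\}\,c(u,v)\dd u$$
is the conditional covariance of $U$ and $\ell'(U,v)$. Assumption \ref{ass}(c) and \eqref{eq-env} thus give $bD\le I_D(v)\le BD$. For a small fixed $\gamma$, the part of this integral outside $[\gamma,1-\gamma]$ is at most $m'(v)/2$. Hence $|\p_u\ell'(u,v)|\ge b$ at some $u\in[\gamma,1-\gamma]$. Since $\p_u^2\ell'$ is locally bounded, $\xi=\ell'(\cdot,v)$ satisfies
\begin{equation}\label{eq-nondeg}
|\xi|\le BM,\quad\text{and $\xi$ is $C^1$ with $|\mathrm d\xi/\mathrm du|\ge b$ on an interval of length $b$ in $[b,1-b]$.}
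\end{equation}

\begin{lemma}[Effect of the working copulas]\label{lem-pert}
Let $C,\Ct\in\cC$ with $\|C-\Ct\|_{\eta/6}\le\eps\le1$. Let $\eta/6\le v\le1-\eta/6$ and $i(v)=\int_0^1(\ell')^2c\dd u$. Up to errors $O(\eps_*)$, uniformly in $u$,
$$\int_0^1u(c-\ct)=0,\quad \int_0^1\lt'c=0,\quad \int_0^u\lt'c=\p_v^2C(u,v),\quad \int_0^1(\lt')^2c=\int_0^1\lt'\,\p_vc=-\int_0^1\lt''c=i(v),$$
where all integrals are in the first argument.
\end{lemma}

\begin{proof}
For $r\in\{0,1\}$, put $g(u)=\p_v^{r+1}(C-\Ct)(u,v)$. On a fixed interval, the Landau--Kolmogorov inequality for supremum norms is
$$\|f^{(s)}\|\le B\bigl(\|f\|+\|f\|^{1-s/p}\|f^{(p)}\|^{s/p}\bigr),\qquad s<p.$$
Applied in $v$ with $p$ large, it gives $|g|\le B\eps^{1-\delta/2}$. Also $g(0)=g(1)=0$ and $|\p_ug|\le BM$, so $|g(u)|\le B\{u(1-u)\}^{1/2}$. A weighted geometric mean of these bounds gives $|g(u)|\le B\eps_*\{u(1-u)\}^{\delta/4}$.

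Integration by parts now shows that $\int_0^u\psi\,\p_v^r(c-\ct)=O(\eps_*)$ whenever $|\psi|\le BM^2$ and $u(1-u)|\p_u\psi|\le BM$. Thus $c$ and $\ct$ may be interchanged in each integral of the lemma. This gives the first three relations. It also shows that the last three integrals equal $\int(\lt')^2\ct+O(\eps_*)$. Finally, up to $O(\eps_*)$,
$$\int\lt'\,\p_vc=\int\lt'\ell'c=\int\ell'\lt'\ct=\int\ell'\,\p_v\ct=\int\ell'\,\p_vc=i(v).\qedhere$$
\end{proof}

\subsection{An expansion for additive statistics}

\begin{lemma}\label{lem-add}
Fix $\eta>0$, and let $J=[t-2\eta,t+2\eta]$ lie in a fixed compact subset of $(0,1)$. Let $Y=\sum_{k\ne j}\xi_k(U_k)$, where the $\xi_k$ satisfy \eqref{eq-nondeg}. Put $\mu(v)=\E_vY/D$ and $\tau(v)=\Var_v(Y)/D$, and suppose that $\mu'\ge b$ on $J$. Then, for smooth $h\ge0$ and $|x-t|\le\eta$,
$$\int_Jh(v)\,\P_v\{Y\le D\mu(x)\}\dd v=\int_{t-2\eta}^xh(v)\dd v+\frac{1}{2D\mu'(x)}\Bigl(\frac{h\tau}{\mu'}\Bigr)'(x)+O\bigl(\|h\|_{C^5(J)}D^{-2}\bigr).$$
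\end{lemma}

\begin{proof}
Assume $\|h\|_{C^5(J)}\le1$. If $|v-x|\ge\eta/2$, the probability differs from $\mathbf 1\{v\le x\}$ by $O(e^{-bD})$. We may therefore multiply $h$ by a smooth cutoff that equals 1 for $|v-t|\le3\eta/2$ and vanishes near the ends of $J$.

Use the variable $s=\mu(v)$, and put $g=h/\mu'$. By \eqref{eq-env}, $g$ and $\tau$ have bounded derivatives in $s$ up to order five. Let
$$F(y)=\int g(s)\P_v(Y/D\le y)\dd s,\qquad f=g+\frac{1}{2D}\,\p_s^2(\tau g).$$
It suffices to prove that $F(y)-\int_{-\infty}^yf=O(D^{-2})$ uniformly in $y$. The two measures have the same total mass, $F$ is nondecreasing, and $f$ is bounded. Esseen's smoothing inequality \cite[Section XVI.3]{Feller} bounds the difference by
\begin{equation}\label{eq-esseen}
B\int_{|z|\le D^2}\frac{|\Delta(z)|}{|z|}\dd z+BD^{-2}.
\end{equation}
Here $\Delta$ is the difference of the Fourier transforms,
$$\Delta(z)=\int g(s)e^{izs}\Bigl\{\varphi(s,z)-1+\frac{\tau z^2}{2D}\Bigr\}\dd s,\qquad \varphi(s,z)=\E_ve^{iz(Y/D-s)}.$$

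We first bound $\varphi$. For real $y$,
$$1-|\E_ve^{iy\xi_k(U_k)}|=\min_\theta\E_v[1-\cos\{y\xi_k(U_k)-\theta\}].$$
On the interval in \eqref{eq-nondeg}, $c_k\ge b$, and $\xi_k$ is bounded and monotone with slope at least $b$ in modulus. The points of that interval where $y\xi_k-\theta$ is within $\gamma\min(|y|,1)$ of $2\pi\mathbb Z$ therefore have measure at most $B\gamma$, for $y\ne0$. Taking $\gamma$ small shows that the last display is at least $b\min(y^2,1)$. Hence
\begin{equation}\label{eq-cf}
|\varphi(s,z)|\le\exp\{-b\min(z^2/D,D)\}.
\end{equation}

Let $|z|\le\gamma_0D$, with $\gamma_0$ a small constant. Expand the logarithm of the characteristic function of each centred summand at $z/D$. By \eqref{eq-env},
$$\Lambda:=\log\varphi=-\frac{\tau z^2}{2D}+\Lambda_1,\qquad |\p_s^r\Lambda_1|\le\frac{B|z|^3}{D^2}\quad(0\le r\le5).$$
With $y=z^2/D$, we have $|\p_s^r\Lambda|\le By$, and $\mathrm{Re}\,\Lambda\le-by$ by \eqref{eq-cf}. The expression in braces in $\Delta$ equals $\Lambda_1+(e^\Lambda-1-\Lambda)$, and $|e^\Lambda-1-\Lambda|\le By^2$.

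For $1\le r\le5$, the $r$th derivative of $e^\Lambda-1-\Lambda$ is $(e^\Lambda-1)\p_s^r\Lambda$ plus $e^\Lambda$ times a sum of products of at least two derivatives of $\Lambda$. It is therefore bounded by $By^2+Be^{-by}(y^2+y^5)\le By^2$. Five integrations by parts in $s$ give
$$|\Delta(z)|\le BD^{-2}(|z|^3+z^4)(1+|z|)^{-5}.$$
This range contributes $O(D^{-2})$ to \eqref{eq-esseen}.

For $\gamma_0D<|z|\le D^2$, use \eqref{eq-cf} for the term with $\varphi$, and integrate the other terms by parts. This gives $|\Delta(z)|\le B(e^{-bD}+|z|^{-3})$, which also contributes $O(D^{-2})$.
\end{proof}

\subsection{An estimating equation for the proxy}

The next lemma covers both the proxy of Section \ref{sec-est} and the proxy \eqref{eq-proxy}. For the latter, $\Ct_k=C_k$, $\eps=0$, and $\eta$ is only an auxiliary constant. Write $T=\Vt_{j,w}$, $K_1=[a/3,1-a/3]$, and
$$L(x)=\sum_{k\ne j}\lt_k(U_k,x)+w\,\lt_j(U_j,x),\qquad \Psi(x)=L'(x)-\frac{L'''(x)}{2L''(x)}.$$
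We always take $\eta\le a/24$.

\begin{lemma}\label{lem-eq}
Let $\eta$ be small enough, depending only on $\cC$ and $a$, and then let $\eps$ be small enough. There is an event $\cG$ of probability $1-O(D^{-3})$ on which $|T-V|\le2\eta$. On $\cG\cap\{V\in K_1\}$, the following also hold.
\begin{enumerate}
\item[(i)] $\max_kM(U_k)\le B\log D$, and $|L'(V)|+|L''(V)+I_D(V)|\le BD(\eps_*+\zeta)$.
\item[(ii)] On $[V-2\eta,V+2\eta]$, we have $L''\le-bD$ and $|L^{(r)}|\le BD$ for $1\le r\le5$, and $\Psi$ is strictly decreasing.
\item[(iii)] $\Psi(T)=O(1/D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the window.} Let $\bar m(v)=\E_v\bar U$. Both $\bar m$ and $\tilde m$ are increasing on $(0,1)$. If $\bar V>v+\eta/2$, then $v+\eta/2<1$. By Lemma \ref{lem-pert} and Assumption \ref{ass}(c), for small $\eps$,
$$\bar U\ge\tilde m(v+\eta/3)\ge\bar m(v+\eta/6)+b\ge\bar m(v)+b.$$
The other side is symmetric. Since $U_j$ changes $\bar U$ by at most $1/D$, Hoeffding's inequality gives
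\begin{equation}\label{eq-hoef}
\P_v\bigl(|\bar V-v|>\eta/2\bigm|U_j\bigr)\le Be^{-bD}\qquad\text{for all }v\in(0,1).
\end{equation}

\emph{Step 2: the event.} Let $\cG$ be the event that $|\bar V-V|\le\eta/2$ and that, if $V\in K_1$, both (i) and $\sum_kM(U_k)\le BD$ hold. It has probability $1-O(D^{-3})$, by \eqref{eq-env}, \eqref{eq-hoef}, Lemma \ref{lem-pert} and Bernstein's inequality. On $\cG$, the window lies within $3\eta/2$ of $V$.

Now let $V\in K_1$. By \eqref{eq-env}, $|L^{(r)}|\le BD$ on $[a/4,1-a/4]$, with $B$ independent of $\eta$. Together with (i), this gives $L''\le-bD$ on $[V-2\eta,V+2\eta]$ for small $\eta$. Then $\Psi'=L''+O(1)<0$, which proves (ii).

\emph{Step 3: the proxy with a window.} By (i) and (ii), $L$ has a maximizer $\hat x$ on $\cW$ within $\eta/4$ of $V$. This point is at least $\eta/4$ from the ends of $\cW$. The probability density on $\cW$ proportional to $e^L$ is therefore at most $BD^{1/2}\exp\{-bD(x-\hat x)^2\}$. Its mean is $T$, and its central moments satisfy $\nu_p=O(D^{-p/2})$ for $p=2,3,4$.

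Integrate by parts under this density. The means of $(x-T)^pL'(x)$ for $p=0,1,2$ are $0,-1,0$, up to exponentially small boundary terms. Expand $L'$ about $T$ and write $L_r=L^{(r)}(T)$. Each remainder is $O(D\nu_4)$, so
\begin{align*}
L_1+\tfrac12L_3\nu_2+\tfrac16L_4\nu_3&=O(1/D),\\
L_2\nu_2+\tfrac12L_3\nu_3&=-1+O(1/D),\\
L_1\nu_2+L_2\nu_3&=O(1/D).
\end{align*}
The first equation gives $L_1=O(1)$. The third then gives $\nu_3=O(D^{-2})$, and the second gives $\nu_2=-1/L_2+O(D^{-2})$. Substitution in the first proves (iii).

\emph{Step 4: the proxy without a window.} Here $\Ct_k=C_k$. Put $X=c_j(U_j,V)$. The density on $(0,1)$ proportional to $e^L$ gives the complement of $\cW$ the mass
$$\pi=\frac{\E(X^{w-1}\mathbf 1\{V\notin\cW\}\mid\Ub)}{\E(X^{w-1}\mid\Ub)}.$$
The numerator has mean $O(e^{-bD})$, by \eqref{eq-hoef} and $\iint c_j^w\le1$. By Jensen's inequality, the denominator is at least $\{\E(X^{1/2}|\Ub)\}^{2(w-1)}$. Assumption \ref{ass}(a) gives $\E X^{1/2}\le B$, so the denominator is at least $D^{-6}$ with probability $1-O(D^{-3})$.

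We may thus add $\pi\le D^{-3}$ to the definition of $\cG$. Removing the window then changes $T$ by at most $D^{-3}$, and $\Psi(T)$ by $O(D^{-2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-work} and Theorem \ref{thm-known}(a)}

\begin{proof}
Fix $t\in[a/2,1-a/2]$, and let $J=[t-2\eta,t+2\eta]\subset K_1$. All bounds below are uniform in $t$ and $u$. Put $\rho=D^{-2}\log D+\eps_*/D$.

\emph{Step 1: reduction to an additive statistic.} Let
$$\psi(u)=\lt_j'(u,t),\qquad A_r=\frac1D\sum_{k\ne j}\lt_k^{(r)}(U_k,t)\quad(r=1,2,3),\qquad \mu_0(v)=\E_vA_1.$$
By Lemma \ref{lem-pert}, $\mu_0(t)=O(\eps_*)$ and $\mu_0'(t)=I_D(t)/D+O(\eps_*+1/D)$. Also $\mu_0''$ is bounded on $K_1$, independently of $\eta$. Decreasing $\eta_0$ and then $\eps_0$, we get $\mu_0'\ge b$ on $J$. So $\mu_0$ has a unique zero $v_*$ in $J$, with $v_*=t+O(\eps_*)$, and we may assume $|v_*-t|\le\eta/2$.

Put $a_r=\E_{v_*}A_r$. By Lemma \ref{lem-pert}, $a_2\le-b$. Define
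$$Y=DA_1-\frac{a_3}{2a_2}-\frac{a_2A_3-a_3A_2}{2a_2^2}.$$
Then $Y=\sum_{k\ne j}\xi_k(U_k)$. Each $\xi_k-\lt_k'(\cdot,t)$ is $D^{-1}$ times a linear combination of $1$, $\lt_k''(\cdot,t)$ and $\lt_k'''(\cdot,t)$ with bounded coefficients. Hence Lemma \ref{lem-add} applies to $Y$. In its notation, Lemma \ref{lem-pert} gives
\begin{equation}\label{eq-mutau}
\mu(v_*)=O(1/D),\qquad \mu'(v_*)=\frac{I_D(v_*)}{D}+O(\eps_*+1/D),\qquad \tau(v_*)=\frac{I_D(v_*)}{D}+O(\eps_*+1/D).
\end{equation}

Let $V=v\in J$. Outside an event of probability $O(D^{-3})$, $\cG$ occurs and $|A_r-\E_vA_r|\le B\zeta$ for $r=1,2,3$. Then $L^{(r)}(t)/D=A_r+O(\zeta^2)$ and $A_r-a_r=O(\zeta+|v-v_*|)$. Linearizing the ratio in $\Psi$ gives
$$\Psi(t)=Y+w\psi(U_j)+O(\zeta^2+|v-v_*|^2).$$

Take a large constant $B_1$. If $|v-v_*|\le B_1\zeta$, the error is $O(\zeta^2)$. Otherwise, $DA_1$ has modulus at least $D\zeta$. In that case $\Psi(t)$ and $Y+w\psi(U_j)$ both differ from $DA_1$ by $O(\log D)$, so they have the same sign and modulus at least $D\zeta/2$. In both cases, Lemma \ref{lem-eq}(ii,iii) gives, with $r_D=B\zeta^2$,
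\begin{equation}\label{eq-sandwich}
Y+w\psi(U_j)\le-r_D\ \Longrightarrow\ T<t,\qquad\quad T\le t\ \Longrightarrow\ Y+w\psi(U_j)\le r_D.
\end{equation}
If $V\notin J$, then $T$ and $V$ are strictly on the same side of $t$ on $\cG$.

\emph{Step 2: the joint cdf.} Condition on $U_j=y$. The values with $M(y)>3\log D$ have measure $O(D^{-3})$ and contribute $O(D^{-2})$ to all integrals below. For the other values, define $x_\pm(y)$ by $D\mu(x_\pm)=-w\psi(y)\pm r_D$. Then
\begin{equation}\label{eq-x}
x_\pm(y)=v_*-\frac{D\mu(v_*)+w\psi(y)}{D\mu'(v_*)}+O\Bigl(\frac{M(y)^2+\log D}{D^2}\Bigr).
\end{equation}

Given $V$, the sum $Y$ is independent of $U_j$. Apply Lemma \ref{lem-add} with $h=c_j(y,\cdot)$, whose $C^5$ norm is at most $BM(y)^5$. By \eqref{eq-sandwich}, both $H(u)=\P(U_j\le u,T\le t)$ and $\P(U_j\le u,T<t)$ lie, up to $O(D^{-2})$, between the two values of
$$\int_0^u\biggl\{\int_0^{x_\pm(y)}c_j(y,v)\dd v+\frac{1}{2D\mu'}\Bigl(\frac{c_j(y,\cdot)\,\tau}{\mu'}\Bigr)'\bigg|_{x_\pm(y)}\biggr\}\dd y.$$
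Expand about $v_*$, using \eqref{eq-env} and \eqref{eq-x}. Both probabilities equal
\begin{equation}\label{eq-H}
C_j+\frac{\beta}{D}\,\p_vC_j+\frac{\tau}{2D\mu'^2}\,\p_v^2C_j-\frac{w}{D\mu'}\int_0^u\psi(y)c_j(y,v_*)\dd y+O\Bigl(\frac{\log D}{D^2}\Bigr).
\end{equation}
Here all functions are evaluated at $(u,v_*)$, and
$$\beta=-\frac{D\mu}{\mu'}+\frac{(\tau/\mu')'}{2\mu'}$$
is bounded and does not depend on $u$.

By Lemma \ref{lem-pert}, the integral in \eqref{eq-H} is $\p_v^2C_j(u,v_*)+O(\eps_*)$. With \eqref{eq-mutau}, this gives
\begin{equation}\label{eq-H2}
H(u)=C_j\Bigl(u,v_*+\frac{\beta}{D}\Bigr)+\Bigl(\frac12-w\Bigr)\frac{\p_v^2C_j(u,v_*)}{I_D(v_*)}+O(\rho).
\end{equation}

\emph{Step 3: passing to ranks.} Take $u=1$, where $C_j(1,v)=v$. Then
\begin{equation}\label{eq-margin}
\P(T\le t)=v_*+\beta/D+O(\rho)=t+O(\eps_*+1/D),\qquad \P(T=t)=O(\rho).
\end{equation}
Given $v\in[a,1-a]$, let $t$ be a $v$-quantile of $T$. It lies in $[a/2,1-a/2]$, because $|T-V|\le2\eta$ on $\cG$. By \eqref{eq-margin}, $v=H(1)+O(\rho)=v_*+\beta/D+O(\rho)$.

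Now $C_{j,w}(u,H(1))=H(u)$, and copulas are 1-Lipschitz in each argument. The function $\p_v^2C_j/I_D$ is Lipschitz in $v$ with constant $O(1/D)$. Hence \eqref{eq-H2} is the asserted expansion.
\end{proof}

\subsection{Proof of Theorem \ref{thm-known}(b)}

\begin{proof}
Write $R=R_{j,w}$. We first allow working copulas, for later use. On $\cG\cap\{V\in K_1\}$, Lemma \ref{lem-eq} gives $L'(T)=O(1)$, and so $T-V=O(\eps_*+\zeta)$. By \eqref{eq-margin}, $R=T+O(\eps_*+1/D)$ when $T\in[a/2,1-a/2]$. On $\cG$, this applies whenever $V\in[2a/3,1-2a/3]$.

If instead $V<2a/3$, then $T<3a/4$ on $\cG$, and \eqref{eq-margin} gives $R<a$. The case $V>1-2a/3$ is symmetric. Therefore, on $\cG$,
\begin{equation}\label{eq-close}
\text{if the segment between $R$ and $V$ meets $[a,1-a]$, then } V\in[\tfrac{2a}3,1-\tfrac{2a}3]\text{ and }R-V=O(\eps_*+\zeta).
\end{equation}

Now let $\eps=0$. Expand $L'(T)=O(1)$ about $V$ and use Lemma \ref{lem-eq}(i,ii). This gives
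$$T-V=L'(V)/I_D(V)+O(\zeta^2)\qquad\text{on }\cG\cap\{V\in K_1\}.$$
The same holds for $R-V$ when $V\in[2a/3,1-2a/3]$. Under $\P_v$, $L'(v)$ is a sum of independent centred terms, with $\E_vL'(v)^2=I_D(v)+O(1)$ and $\E_vL'(v)^4=O(D^2)$. The complement of $\cG$ has probability $O(D^{-3})$. Hence \eqref{eq-acc} holds for $K=[a,1-a]$, and $\Risk(R)=1+O(D^{1/2}\zeta^2)\to1$. Since $a$ is arbitrary, $R$ is root-$D$ accurate. The same argument gives
\begin{equation}\label{eq-fourth}
\E\bigl[(T-V)^4\,\mathbf 1\{V\in K_1\}\bigr]=O(D^{-2}).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm-trade}}

\begin{proof}
Let $\Delta$ equal $R-V$ if the segment between $R$ and $V$ meets $[a,1-a]$, and 0 otherwise. Then $\E\Delta^4=O(D^{-2})$.

(a) Put $G(x)=\omega(x)\sum_j\ell_j'(U_j,x)$. By \eqref{eq-env} and Taylor's theorem,
$$\int_V^RG(x)\dd x=G(V)\Delta+\tfrac12G'(V)\Delta^2+O\Bigl(|\Delta|^3\sum_jM(U_j)\Bigr).$$
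By H\"older's inequality, the last term has mean $O(D^{-1/2})$. Given $V$, the variable $G'(V)+\omega(V)I_D(V)$ is a sum of independent centred terms, so its $L^2$ norm is $O(D^{1/2})$. The second term therefore has mean $-\Risk(R)/2+O(D^{-1/2})$.

For the first term, we use the integration by parts behind the van Trees inequality \cite{GL}:
$$\E\{G(V)\Delta\}=\int\omega(v)\,\frac{\mathrm d}{\mathrm dv}\E_vR\dd v=1-\E\{\omega'(V)\Delta\}=1+O(D^{-1/2}).$$
This proves the identity. The Cauchy--Schwarz inequality gives $[\E\{G(V)\Delta\}]^2\le\Risk(R)$, which is the lower bound.

(b) For small $\gamma>0$, let $u^\gamma$ be the point of $[\gamma,1-\gamma]$ nearest to $u$. Split
$$\ell_j'(u,x)=\ell_j'(u^\gamma,x)+r_j(u,x).$$
The cdfs $C_j^R$ and $C_j$ have the same margins. Integration by parts shows that the first part contributes to $\Gain(R)$ the amount
$$\sum_j\int_0^1\!\int_\gamma^{1-\gamma}(C_j^R-C_j)(u,v)\,\omega(v)\,\p_u\ell_j'(u,v)\dd u\dd v.$$
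By Assumption \ref{ass}(b), its modulus is at most $B\log(1/\gamma)\sum_j\|C_j^R-C_j\|_a$, which tends to 0.

For the second part, let $M_\gamma=M\,\mathbf 1\{u\notin[\gamma,1-\gamma]\}$, and let $\sigma_\gamma$ be its norm in $L^2(0,1)$. On the support of $\omega$, $|r_j|+|\p_xr_j|\le BM_\gamma$. So $\bar r_j(x)=\E_xr_j(U_j,x)$ and its derivative are $O(\sigma_\gamma)$. Since $R$ and $V$ have the same law, the contribution of the second part equals $\E\int_V^RQ(x)\dd x$, where
$$Q(x)=\omega(x)\sum_j\{r_j(U_j,x)-\bar r_j(x)\}.$$
The $L^2$ norms of $Q(V)$ and $\sup_x|Q'(x)|$ are $O(D^{1/2}\sigma_\gamma)$ and $O(D\sigma_\gamma)$. The contribution therefore has modulus at most
$$\E|Q(V)\Delta|+\E\bigl\{\Delta^2\sup\nolimits_x|Q'(x)|\bigr\}\le B\sigma_\gamma.$$
Letting $D\to\infty$ and then $\gamma\to0$ gives $\Gain(R)\to0$. Part (a) gives $\Risk(R)\to2$.

(c) For such a draw, $(\Ub,R)$ has the law of $(\Ub,V)$, so $C_j^R=C_j$. Let $T=\E(V|\Ub)$. With probability $1-O(D^{-3})$, both $R$ and $V$ are within $2\eta$ of $T$. If the segment between them also meets $[a,1-a]$, then both lie in $K_1$. Applying \eqref{eq-fourth} to $T-V$ and to $T-R$ gives \eqref{eq-acc}, since $a$ is arbitrary.
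\end{proof}

\subsection{Proof of Theorem \ref{thm-seq}}

\begin{proof}
\emph{Step 1: the pilot.} Apply Lemma \ref{lem-add} to $Y=\sum_{l\ne k}U_l$, with $h=\p_vC_k(u,\cdot)$, $t=x$ and an interval $J$ of small fixed length. Outside $J$, use Hoeffding's inequality and the monotonicity of $\mu$. Uniformly for $x$ in a compact subset of $(0,1)$,
$$\P\{U_k\le u,\ Y\le D\mu(x)\}=C_k(u,x)+O(1/D).$$
Since $0\le D\bar U-Y\le1$ and $\mu'\ge b$, the same holds with $D\bar U$ in place of $Y$. Taking $u=1$ gives the margin. Hence the copula of $(U_k,\bar U)$ is within $O(1/D)$ of $C_k$ in $\|\cdot\|_{\eta/6}$.

For the empirical cdf $H_n$ of a sample from a bivariate cdf $H$, Kiefer's inequality \cite{Kiefer} gives $\P(n^{1/2}\sup|H_n-H|>y)\le Be^{-y^2}$. The error of the empirical copula is at most $3\sup|H_n-H|+O(1/n)$. A union bound over $k$ and the choice of $\Ct_k$ give
$$\eps=O_p\{D^{-1}+(\log D/n)^{1/2}\}=o_p(1).$$
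Take $\delta<\min(\kappa/2,1/4)$. Since $n\ge N/D$ and $N\le D^{4-\kappa}$,
\begin{equation}\label{eq-rate}
N^{1/2}\Bigl(\frac{\log D}{D^2}+\frac{\eps_*}{D}\Bigr)=O_p\bigl\{D^{\delta-\kappa/2}+D^{2\delta-1/2}(\log D)^{1/2}\bigr\}=o_p(1).
\end{equation}

\emph{Step 2: the main sample.} Condition on the pilot sample, and use the preceding results with $a/2$ in place of $a$. The triples $(U_j,R,V)$, with $R=R_{j,w}$, are independent and identically distributed over the main sample. Let $H_N$ and $H_N^\circ$ be the empirical cdfs of $(U_j,R)$ and $(U_j,V)$.

Consider the functions
$$\mathbf 1\{U_j\le u,R\le v\}-\mathbf 1\{U_j\le u,V\le v'\},\qquad v,v'\in[a/2,1-a/2],\quad|v-v'|\le N^{-1/4}.$$
By \eqref{eq-close}, their second moments are at most $\sigma^2=B(\eps_*+\zeta+N^{-1/4})=o_p(1)$. They are differences of indicators of orthants. For such a class, the local maximal inequality \cite[Theorem 2.1]{VW} bounds the expected supremum of the empirical process by
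$$B\bigl[\sigma\{\log(1/\sigma)\}^{1/2}+N^{-1/2}\log(1/\sigma)\bigr],$$
whatever the underlying law. Hence, uniformly over these $u,v,v'$,
\begin{equation}\label{eq-emp}
H_N(u,v)-H_N^\circ(u,v')=C_{j,w}(u,v)-C_j(u,v')+o_p(N^{-1/2}).
\end{equation}

For $v\in[a,1-a]$, let $\hat u$, $\hat v$ and $\hat v^\circ$ be the empirical $u$-quantile of $U_j$ and the empirical $v$-quantiles of $R$ and $V$. They are uniformly within $O_p(N^{-1/2})$ of $u$, $v$ and $v$. Since $H_N(1,\hat v)=H_N^\circ(1,\hat v^\circ)$, equation \eqref{eq-emp} gives $\hat v-\hat v^\circ=o_p(N^{-1/2})$ uniformly. A second use of \eqref{eq-emp} gives
$$\widehat C_{j,w}(u,v)-\widehat C_j^{\,\circ}(u,v)=(C_{j,w}-C_j)(\hat u,\hat v)+o_p(N^{-1/2}).$$

Now apply Theorem \ref{thm-work} and \eqref{eq-rate}. By \eqref{eq-env}, replacing $(\hat u,\hat v)$ by $(u,v)$ in $\p_v^2C_j/I_D$ costs $O_p(N^{-1/2}\log N/D)=o_p(N^{-1/2})$. This proves the expansion. The last assertion follows from Remark \ref{rem-order}.
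\end{proof}

\end{document}
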